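# How Many Faulty Objects Can Robust Multidimensional Scaling Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multidimensional scaling (MDS) must often embed $N$ objects in $p$ dimensions when $K$ of them are faulty, so that every dissimilarity involving them is arbitrary. This work asks how large $K$ can be if all the honest objects are to be embedded reliably. No estimator avoids breakdown when $N\le3K$, while the $\ell_1$-norm regularized stress of Forero and Giannakis avoids it whenever $N>3K$. Surprisingly, their sparse group-Lasso criterion, which was designed for faulty objects, withstands fewer of them. With group weight $\gamma$ and entry weight $\lambda$, it breaks down when $N<3K+(\gamma/\lambda)\sqrt K$, and this threshold is sharp for $\gamma/\lambda\ge\sqrt N/2$. Exact recovery of honest objects in general position is possible if and only if $N\ge3K+p+1$. Neither symmetric convex losses nor outlier counting attain this limit. An algorithm is developed that does, that is stable under noise, and that runs in polynomial time for fixed $p$, although finding an admissible faulty set is NP-hard.

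**Index Terms**—Breakdown point, Byzantine faults, group Lasso, multidimensional scaling, robustness.

## I. INTRODUCTION

Multidimensional scaling (MDS) turns a table of dissimilarities into a map of points. Since least-squares fits are easily ruined by gross errors, several robust alternatives have been proposed [1]–[3]. Forero and Giannakis [1] model the errors as a sparse matrix. Their robust MDS (RMDS) penalizes its $\ell_1$-norm. Their robust structured MDS (RSMDS) adds a group-Lasso penalty, intended for errors caused by a few faulty objects, such as broken sensors. The number of faulty objects that either criterion withstands is not analyzed in [1].

Later recovery guarantees concern sparsely corrupted entries [4], [5], whereas a faulty object may corrupt a whole row and column. The closest results on faulty objects treat the task as one of deletion. If removing $K$ objects leaves Euclidean data, then a suitable set of $2K$ objects can be found in time $O(N^{p+3})$ [6], or in randomized time $2^pN^{O(1)}$ [7]. For $p\ge2$ the factor two is optimal under the unique games conjecture [6]. However, the deleted objects may all be honest, and nothing is guaranteed about their positions. Approximation schemes for minimizing the number of violated dissimilarities have appeared recently [8], [9], but that objective will be seen to misplace honest objects too. A similar weakness of entry-wise rejection was observed for robot teams in [10]. When beacon positions are known, $2K+3$ beacons locate a point in the plane despite $K$ liars [11]. In MDS no position is known.

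The viewpoint taken here is that of Byzantine agreement [12]: an embedding must serve every honest object, whether or not the faulty ones can be named. Section II derives limits that bind all estimators. Section III obtains the breakdown thresholds of RMDS and RSMDS from a dual form of their costs. Section IV treats exact recovery. The thresholds are evaluated in Section V, and Section VI concludes.

The main contributions are: (i) the breakdown threshold $N=3K+(\gamma/\lambda)\sqrt K$ of RSMDS, sharp unless the group weight is small; (ii) optimality of RMDS in breakdown point and, up to a constant, in relative error; and (iii) the exact recovery threshold $N\ge3K+p+1$, with an efficient algorithm that attains it.

Regarding notation, $X=[x_1,\dots,x_N]\in\mathbb R^{p\times N}$ has distances $d_{n,m}(X):=\|x_n-x_m\|$, collected in $D(X)$. Unmarked norms are Euclidean, $(x)_+:=\max\{x,0\}$, and $N_0:=N(N-1)/2$. The space $\mathbb S_h^N$ of symmetric matrices with zero diagonal carries the inner product $\langle\Lambda,R\rangle:=\sum_{n<m}\Lambda_{n,m}R_{n,m}$. Rigid motions include reflections. Points are in *general position* if any $p+1$ or fewer of them are affinely independent.

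## II. BACKGROUND AND PROBLEM FORMULATION

### A. Faulty-object dissimilarity model

The $N\ge3$ objects are split into an unknown faulty set $\mathcal F$, with $|\mathcal F|\le K$, and an honest set $\mathcal H$. The nonnegative entries of $\Delta\in\mathbb S_h^N$ obey

$$\delta_{n,m}=d^*_{n,m}+\epsilon_{n,m},\qquad n,m\in\mathcal H, \tag{1}$$

where $d^*_{n,m}:=\|x_n^*-x_m^*\|$ for some $x_n^*\in\mathbb R^p$, and $\epsilon_{n,m}$ is nominal noise. All other entries are arbitrary. Let $\sum_{\mathcal H}$ denote summation over unordered honest pairs, and let $\hat d_{n,m}:=d_{n,m}(\hat X)$.

An estimator *withstands $K$ faults* if there are constants $\rho\in[0,1)$ and $c$ such that, for all data obeying (1), each of its outputs $\hat X$ satisfies

$$\sum_{\mathcal H}|\hat d_{n,m}-d^*_{n,m}|\le\rho\sum_{\mathcal H}(\hat d_{n,m}+d^*_{n,m})+c\Big(1+\sum_{\mathcal H}|\epsilon_{n,m}|\Big). \tag{2}$$

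Otherwise it *breaks down*. Every embedding satisfies (2) with $\rho=1$. Any $\rho<1$ rules out both explosion and collapse of the honest map, as in the classical notion of breakdown for scale estimators [13].

An estimator is *exact for $K$ faults* if $\hat d_{n,m}=d^*_{n,m}$ for all honest pairs whenever the noise vanishes and the honest points are in general position.

### B. Limits for arbitrary estimators

One data set may admit three explanations, each blaming a different group of objects. This device, borrowed from [12], yields the following result (see Appendix A).

**Proposition 1.** *(a) If an estimator withstands $K\ge1$ faults, then $N>3K$, and its constant in (2) satisfies $\rho\ge K/(8N)$.*

*(b) If $p+3\le N\le3K+p$, no estimator is exact for $K$ faults.*

## III. BREAKDOWN OF THE REGULARIZED STRESS

This section first eliminates the outlier variables from the criteria of [1] (Section III-A). It then presents an attack (Section III-B) and a matching guarantee (Section III-C).

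### A. Dual form of the cost

RSMDS minimizes

$$f_\Gamma:=\tfrac12\|\Delta-D(X)-B-C\|_F^2+\gamma\sum_n(\|b_n\|+\|c_n\|)+\lambda\sum_n(\|b_n\|_1+\|c_n\|_1)+\tfrac\mu2\|B-C^T\|_F^2$$

over $X$ and over matrices $B,C$ with zero diagonals, where $b_n$ are the columns of $B$ and $c_n$ the rows of $C$ [1, (30)]. Define the compact convex set

$$\mathcal U:=\Big\{\Lambda\in\mathbb S_h^N:\ \sum_m(|\Lambda_{n,m}|-\lambda)_+^2\le\gamma^2\ \text{ for all }n\Big\}. \tag{3}$$

**Lemma 1.** *For every $\mu\ge0$, $\min_{B,C}f_\Gamma=2\phi(\Delta-D(X))$, where*

$$\phi(R):=\max_{\Lambda\in\mathcal U}\ \langle\Lambda,R\rangle-\tfrac12\langle\Lambda,\Lambda\rangle .$$

*Proof:* The cost is convex in $(B,C)$ and invariant under $(B,C)\mapsto(C^T,B^T)$, so one may take $C=B^T$. Then, with $R=\Delta-D(X)$,

$$\tfrac12f_\Gamma=\max_{\Lambda\in\mathbb S_h^N}\ \langle\Lambda,R\rangle-\tfrac12\langle\Lambda,\Lambda\rangle+\sum_n\big(\gamma\|b_n\|+\lambda\|b_n\|_1-\Lambda_n^Tb_n\big),$$

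where $\Lambda_n$ is the $n$th column of $\Lambda$. Fenchel duality permits minimizing over $B$ first. The infimum of the last sum is zero if $\Lambda\in\mathcal U$, and $-\infty$ otherwise. ∎

The case $\gamma=0$ is RMDS with parameter $2\lambda$. Let $\Omega(R):=\max_{\Lambda\in\mathcal U}\langle\Lambda,R\rangle$. This is a norm that depends only on the $|R_{n,m}|$ and is nondecreasing in each. For $\lambda=0$ it is the row-column overlap norm of [14]. Since $|\Lambda_{n,m}|\le\lambda+\gamma$ on $\mathcal U$,

$$\Omega(R)-c_0\le\phi(R)\le\Omega(R),\qquad c_0:=N_0(\lambda+\gamma)^2/2. \tag{4}$$

The proof of Lemma 1 also shows that

$$\Omega(B+B^T)\le\sum_n(\gamma\|b_n\|+\lambda\|b_n\|_1). \tag{5}$$

One may read $\Lambda_{n,m}$ as the force between two objects. By (3), each pair can exert a force $\lambda$, and each object has a budget $\gamma$ for exceeding it. Large lies can exhaust the budgets of honest objects, which are then pushed harder than they can resist.

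### B. An attack on the group penalty

In the following attack, $K$ faulty objects lie about exactly $K$ honest ones (see Appendix B for the proof).

**Proposition 2.** *Let $K\ge1$, $N>2K$, and $\lambda(N-3K)<\gamma\sqrt K$. Take the exact distances of any configuration, choose disjoint sets $\mathcal G_1,\mathcal G_2$ of size $K$, and add $L$ to all dissimilarities between them. As $L\to\infty$, the diameter of every RSMDS minimizer grows at least linearly in $L$. Consequently, RSMDS does not withstand $K$ faults.*

In particular, one faulty object breaks the pure group-Lasso criterion ($\lambda=0$), however large $N$ is.

### C. A matching guarantee

Let $\lambda>0$ and $t:=\gamma/\lambda$, and consider the condition

$$N>\begin{cases}3K+t\sqrt K,& t\ge\sqrt K,\\ 3K+t\sqrt{N-K},& t<\sqrt K.\end{cases} \tag{6}$$

Set $\rho_0:=0$ and, for $K\ge1$,

$$\rho_K:=\begin{cases}\max\Big\{\dfrac{K+t\sqrt K}{N-2K},\ \dfrac{K}{t\sqrt{N-2K}}\Big\},& t\ge\sqrt K,\\[3mm] \dfrac{2K}{N-K-t\sqrt{N-K}},& t<\sqrt K.\end{cases}$$

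Condition (6) implies $0\le\rho_K<1$. It is also inherited by smaller $K$, because $(N-3K)/\sqrt{N-K}$ decreases in $K$ and $N-K>K$.

The key step is that, whatever forces the faulty objects exert, the remaining budgets let the honest objects overcome them.

**Lemma 2.** *Let $|\mathcal F|=K$ satisfy (6). Given $\Lambda\in\mathcal U$, put $w_n:=\sum_{m\in\mathcal F}|\Lambda_{n,m}|$. There are symmetric weights $W_{n,m}\in[\lambda,\lambda+\gamma]$ on the honest pairs such that:*

*(i) replacing the honest block of $\Lambda$ by $W$ or by $-W$ gives a matrix in $\mathcal U$;*

*(ii) any vectors $\{v_n\}_{n\in\mathcal H}$ satisfy*

$$\min_{m\in\mathcal H}\ \sum_{n\in\mathcal H}w_n\|v_n-v_m\|\le\rho_K\sum_{\mathcal H}W_{n,m}\|v_n-v_m\|.$$

Lemma 2 is proved in Appendix C. It leads to the next result (see Appendix D).

**Proposition 3.** *Let $|\mathcal F|=K$ satisfy (6). For every $p$ and every honest configuration, each global minimizer of $f_\Gamma$ obeys*

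$$\sum_{\mathcal H}|\hat d_{n,m}-d^*_{n,m}|\le\frac{\rho_K+t}{1+t}\sum_{\mathcal H}(\hat d_{n,m}+d^*_{n,m})+2\sum_{\mathcal H}|\epsilon_{n,m}|+\frac{N_0(\lambda+\gamma)}2 . \tag{7}$$

The breakdown thresholds now follow.

**Proposition 4.** *Let $K\ge1$.*

*(a) RMDS withstands $K$ faults if and only if $N>3K$. It does so with $\rho=2K/(N-K)$, which is within a factor $24$ of the best value for any estimator.*

*(b) Let $\gamma/\lambda\ge\sqrt N/2$. Then RSMDS withstands $K$ faults if*

$$N>3K+(\gamma/\lambda)\sqrt K,$$

*and it breaks down if the reverse strict inequality holds.*

*Proof:* Part (a) combines Propositions 1 and 3. In (b), the displayed inequality forces $K<N/4$, so $t>\sqrt K$ and (6) holds. Breakdown follows from Proposition 2, or from Proposition 1 if $N\le2K$. ∎

Iterative solvers need not reach a global minimizer. The gradient of $\phi$ at $R$ is the projection of $R$ onto $\mathcal U$. Let $\Lambda$ be this projection for $R=\Delta-D(X)$. Call $X$ *stationary* if there are vectors $u_{n,m}=-u_{m,n}$ of norm at most one with

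$$u_{n,m}^T(x_n-x_m)=d_{n,m}(X),\qquad\sum_m\Lambda_{n,m}u_{n,m}=0\ \text{ for all }n. \tag{8}$$

Every local minimizer is stationary, by the chain rule for generalized gradients [15]. Protection against explosion extends to all such points (see Appendix D).

**Proposition 5.** *Let $|\mathcal F|=K$ satisfy (6). Every stationary $X$ obeys*

$$\sum_{\mathcal H}d_{n,m}(X)\le\frac{2(1+t)}{1-\rho_K}\sum_{\mathcal H}(\delta_{n,m}+\lambda+\gamma).$$

## IV. EXACT RECOVERY OF THE HONEST OBJECTS

Avoiding breakdown does not imply exactness. This section shows that redesigning the convex penalty cannot deliver exactness (Section IV-A). It then develops an algorithm that meets the limit in Proposition 1(b) (Section IV-B).

### A. Limits of residual penalties

Call $\psi:\mathbb S_h^N\to\mathbb R$ a *symmetric convex loss* if it is convex, is uniquely minimized at zero, and is invariant under relabeling objects and changing signs of entries. Both $\phi$ and $\Omega$ are examples.

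For distinct honest points, let $a$ be the smallest possible mean distance from these points to a hyperplane. For a unit vector $e$, let

$$b:=\max_{n\ne m\in\mathcal H}\ [e^T(x_n^*-x_m^*)]^2/d^*_{n,m}.$$

The next result is proved in Appendix E.

**Proposition 6.** *If $|\mathcal F|=K$ and $K(N-K)a>N_0b$, there are noiseless data for which no minimizer of $\psi(\Delta-D(X))$ reproduces the honest distances, whatever the symmetric convex loss $\psi$.*

For $p\ge2$, take at least $p+1$ honest points in general position. Compress them by a factor $\varepsilon$ along a direction $e$ that is parallel to none of their differences. Then $a$ is at least of order $\varepsilon$, while $b=O(\varepsilon^2)$. Hence *no symmetric convex loss is exact even for one fault*.

**Remark 1.** (Counting outliers) Minimizing the number of violated dissimilarities, the criterion of [8], [9] and the $\ell_0$ motivation of [1], can fail with about $N/5$ faults. Let $p=2$, $K\ge4$, $h=2K-2$, and $N=2h+K=5K-4$. Place $h$ honest points on each of the circles of radii $1$ and $2$ about the origin, in general position. Swapping the radii while keeping the angles preserves all distances between the circles, a case of Ivory's classical theorem.

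Let all faulty objects report distances from a point $z$, with $\|z\|=3$, to the swapped configuration. That configuration violates $h(h-1)$ pairs. With the honest points at their true positions, a faulty object at $y$ fits a point in direction $u$ only if $\|y-u\|=\|z-2u\|$ (inner circle) or $\|y-2u\|=\|z-u\|$ (outer circle). Each is a nontrivial affine equation in the unit vector $u$, and has at most two solutions. Thus every exact embedding violates at least $K(2h-4)=h^2-4>h(h-1)$ pairs.

### B. Embedding by anchoring and voting

For a tuple $\beta=(n_0,\dots,n_p)$ of distinct objects and an object $n$, define $G\in\mathbb R^{p\times p}$ and $g\in\mathbb R^p$ by

$$G_{i,j}:=\tfrac12(\delta_{n_0,n_i}^2+\delta_{n_0,n_j}^2-\delta_{n_i,n_j}^2),\qquad g_i:=\tfrac12(\delta_{n_0,n_i}^2+\delta_{n_0,n}^2-\delta_{n_i,n}^2). \tag{9}$$

When $G\succ0$, trilateration places $n$ at $\Phi_{\beta,n}:=G^{-1/2}g$.

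If a configuration $Y$ is affinely independent on $\beta$, let $A:=[y_{n_1}-y_{n_0},\dots,y_{n_p}-y_{n_0}]$ and define the rigid motion

$$T_\beta^Y(y):=(A^TA)^{-1/2}A^T(y-y_{n_0}).$$

When the dissimilarities in (9) are the distances of $Y$, one has $\Phi_{\beta,n}=T_\beta^Y(y_n)$. Call an honest tuple an *$\omega$-frame* if its matrix $A$ in the true configuration has smallest singular value at least $\omega$.

Given $Y$ and a tolerance $\tau_1$, a pair is *in conflict* if $|\delta_{n,m}-d_{n,m}(Y)|>\tau_1$. Consider the linear program

$$\min_{\xi\in[0,1]^N}\ \sum_n\xi_n\quad\text{s.t. }\ \xi_n+\xi_m\ge1\ \text{ for all pairs in conflict.} \tag{10}$$

It has an optimal solution in $\{0,\frac12,1\}^N$, computable by bipartite matching [16].

---
**Algorithm 1** Fault-tolerant MDS

**Require:** $\Delta$, $p$, $K$, and tolerances $\tau_1,\tau_2$.

1. For each $\beta$ with $G\succ0$, set $y_n=\Phi_{\beta,n}$ for all $n$, and find a half-integral solution of (10).
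2. Keep any $(Y,\xi)$ with $\sum_n\xi_n\le K$. Define the anchors $\mathcal A:=\{m:\xi_m<1\}$.
3. For each object $n$, form the proposals $z=(T_\beta^Y)^{-1}(\Phi_{\beta,n})$ over all tuples $\beta$ in $\mathcal A$ for which they are defined.
4. Anchor $m$ votes for $z$ if $\big|\delta_{n,m}-\|z-y_m\|\big|\le\tau_2$. Output as $\hat x_n$ a proposal with the most votes.
---

Enumerating tuples and covering conflicts follows [6], and the vote follows [11]. Placing points from a tuple and then readjusting them also appears in [8]. The additional observation is that honest objects with $\xi_m=\frac12$ are correctly placed, even when they have conflicts. Retaining them secures $N-2K$ honest anchors. Deleting $2K$ objects, as in [6], [7], secures only $N-3K$, and the same voting argument would then require $N\ge4K+p+1$.

**Proposition 7.** *Let $N>3K$. Suppose that the honest points have diameter at most one, that every $N-3K$ of them contain an $\omega$-frame, and that $|\epsilon_{n,m}|\le\eta$. There are positive constants $\eta_0,c_1,c_2,c_3$, depending only on $p$ and $\omega>0$, with the following property. If $\eta\le\eta_0$, Algorithm 1 with $\tau_i=c_i\eta$ returns $\hat X$ such that, for some rigid motion $T$,*

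$$\max_{n\in\mathcal H}\|\hat x_n-T(x_n^*)\|\le c_3\eta .$$

*In particular, with $\tau_1=\tau_2=0$ the algorithm is exact for $K$ faults whenever $N\ge3K+p+1$.*

The proof is in Appendix F. The noisy guarantee of [6] needs no assumption on frames, but it has error $O(\sqrt\eta)$ and omits up to $2K$ objects.

**Remark 2.** (Time complexity) For fixed $p$, Algorithm 1 uses $O(N^{p+4})$ operations on real numbers. For noiseless data in general position, with $N\ge3K+p+1$, the tuples may be drawn at random. The anchors include at least $K+p+1$ honest objects and at most $K$ faulty ones. A random tuple in Step 1 or Step 3 is therefore honest with probability at least $2^{-p-1}$. The proof needs only one honest tuple in Step 1 and one per object in Step 3. Hence $O(2^p\log N)$ draws for each suffice with probability $1-1/N$, for a total time of $2^pN^{O(1)}$.

**Remark 3.** (Naming the faulty objects) Even when $N\ge3K+p+1$, it is NP-hard to find $K$ objects whose removal leaves Euclidean data. The reduction is from vertex cover, as in [6]. Add $3K+p+1$ isolated vertices to a graph, and place all vertices at integer points of the moment curve. Replace the distance on each edge by a number exceeding twice the diameter. Removing a vertex cover leaves exact distances. Conversely, any $N-K$ objects include an isolated vertex, so they can obey the triangle inequality only if they span no edge.

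## V. NUMERICAL EXAMPLES

Table I evaluates the preceding thresholds for $N=80$ and $p=2$, the size of the Lloyds Bank experiment in [1, Sec. V-D]. No simulation is involved.

**TABLE I.** Largest number of faulty objects tolerated

| Method | Guarantee | Largest $K$ |
|---|---|---|
| RMDS (optimal) | no breakdown | 26 |
| RSMDS with $\gamma=8.9361$, $\lambda=0.9786$, as in [1] | no breakdown | 14 |
| RSMDS with $\gamma/\lambda=20$ | no breakdown | 7 |
| RSMDS with $\lambda=0$ | no breakdown | 0 |
| Algorithm 1 (optimal) | exact recovery | 25 |

The tuning of [1] is close to $\gamma/\lambda=\sqrt N$, which weights each group by the square root of its size. For that choice, the critical fraction $\alpha=K/N$ solves $3\alpha+\sqrt\alpha=1$. The group penalty thus lowers the breakdown point from $1/3$ to $(7-\sqrt{13})/18\approx0.189$.

## VI. CONCLUSIONS

Fault tolerance in MDS is limited to one third of the objects, and the entry-wise $\ell_1$ penalty attains this limit. The group penalty may help to display which objects are faulty, as observed in [1], but it lowers worst-case tolerance by an explicit amount. Exact recovery requires $p$ additional objects, and is achieved by anchoring and voting.

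For small group weights, $0<t<\sqrt K$, the critical $N$ has only been bracketed between $3K+t\sqrt K$ and $3K+t\sqrt{N-K}$. The case of equality in Proposition 4(b) is also left open, as is the treatment of missing dissimilarities.

## APPENDIX A
## PROOF OF PROPOSITION 1

(a) Let $r:=(N-3K)_+$. Split the objects into a set $\mathcal G_0$ of size $r$ and nonempty sets $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of size at most $K$. These sizes equal $K$ if $r>0$. Put $\delta=2L$ between $\mathcal G_1$ and $\mathcal G_2$, put $\delta=L$ between $\mathcal G_0$ and its complement, and put $\delta=0$ elsewhere. Deleting any one of $\mathcal G_1,\mathcal G_2,\mathcal G_3$ leaves exact distances on a line. The same output must therefore satisfy (2) in three ways.

Let $a_{ij}$ be the mean of $\hat d$ over $\mathcal G_i\times\mathcal G_j$. The triangle inequality gives $a_{12}\le a_{13}+a_{23}$. In each instance of (2), bound the pairs outside the surviving block $\mathcal G_i\times\mathcal G_j$ using $|d-\delta|-\rho(d+\delta)\ge-2\rho\delta$. With $q:=4\rho rL/K+c$, this yields

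$$(1-\rho)a_{13}\le q,\qquad(1-\rho)a_{23}\le q,\qquad2(1-\rho)L-(1+\rho)a_{12}\le q.$$

Hence $2(1-\rho)^2L\le(3+\rho)q\le4q$. Letting $L\to\infty$ gives $(1-\rho)^2\le8\rho r/K$. Thus $r>0$, and $1\le\rho(2+8r/K)\le8\rho N/K$.

(b) Let $\mathcal G_0$ have $p$ objects, and split the rest into three nonempty sets of size at most $K$. Choose generic points $x_n$, and let $S$ be the reflection in the hyperplane spanned by $\mathcal G_0$. Use the true distances, except that $\delta_{n,m}=\|x_n-S(x_m)\|$ for $n\in\mathcal G_2$ and $m\in\mathcal G_3$.

Deleting $\mathcal G_2$ or $\mathcal G_3$ leaves distances of $X$. Deleting $\mathcal G_1$ leaves those of $X$ with $\mathcal G_3$ reflected. All three configurations are generically in general position. Every pair is honest in one of these explanations, so an exact estimator must realize all of $\Delta$.

After a rigid motion, such a realization agrees with $X$ on $\mathcal G_0\cup\mathcal G_1$. This set affinely spans $\mathbb R^p$, so distances to it force agreement everywhere. But $\|x_n-x_m\|\ne\|x_n-S(x_m)\|$ for points off the hyperplane, a contradiction. ∎

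## APPENDIX B
## PROOF OF PROPOSITION 2

Write $\Delta=D^*+LJ$, where $J\in\mathbb S_h^N$ indicates the pairs between $\mathcal G_1$ and $\mathcal G_2$. Let $\mathcal G_0$ contain the other $Q:=N-2K$ objects. Since $(\lambda+\gamma/\sqrt K)J\in\mathcal U$,

$$\Omega(J)\ge\lambda K^2+\gamma K^{3/2}.$$

For $0\le s\le\frac12$, let $Y$ place $\mathcal G_1,\mathcal G_0,\mathcal G_2$ at $-s,0,s$ on a line. Then $J-D(Y)$ equals $1-2s$ between $\mathcal G_1$ and $\mathcal G_2$, equals $-s$ between $\mathcal G_0$ and its complement, and vanishes elsewhere. Write it as $B+B^T$, splitting entries of the first kind equally and assigning those of the second kind to the columns in $\mathcal G_1\cup\mathcal G_2$. By (5),

$$\Omega(J-D(Y))\le2K\Big[\lambda\big(K(\tfrac12-s)+Qs\big)+\gamma\sqrt{K(\tfrac12-s)^2+Qs^2}\Big].$$

At $s=0$ the right side equals $\lambda K^2+\gamma K^{3/2}$, and its derivative is $2K[\lambda(N-3K)-\gamma\sqrt K]<0$. Fix a small $s$ for which $\Omega(J-D(Y))\le\Omega(J)-\nu$ with $\nu>0$.

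Comparing a minimizer $\hat X$ with $LY$ through (4) gives

$$L\Omega(J)-\Omega(D^*)-\Omega(D(\hat X))-c_0\le L(\Omega(J)-\nu)+\Omega(D^*).$$

Thus $\Omega(D(\hat X))\ge\nu L-2\Omega(D^*)-c_0$, and the diameter grows at least linearly.

Since $\mathcal G_0\ne\emptyset$, one of $\mathcal G_0\cup\mathcal G_1$ and $\mathcal G_0\cup\mathcal G_2$ has at least half that diameter. Either is an admissible honest set, with noiseless distances independent of $L$. This contradicts (2) for large $L$. ∎

## APPENDIX C
## PROOF OF LEMMA 2

For $K=0$ take $W_{n,m}=\lambda$. Let $K\ge1$. There are numbers $\kappa_n\in[0,1]$, $n\in\mathcal H$, with

$$\sum_{m\in\mathcal F}(|\Lambda_{n,m}|-\lambda)_+^2\le\gamma^2\kappa_n^2,\qquad\sum_{n\in\mathcal H}\kappa_n^2=K. \tag{11}$$

Indeed, the smallest $\kappa_n\ge0$ satisfying the inequalities are at most one, by (3) for the honest rows. Their squares sum to at most $K$, by (3) for the faulty rows. Since $|\mathcal H|>K$, they can be increased until the sum is $K$.

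By Cauchy–Schwarz, $w_n\le\bar w_n:=\lambda K+\gamma\sqrt K\kappa_n$. The minimum in (ii) is at most the average over $m$ under any probability vector $\pi$. It therefore suffices to choose $\pi$ and $W$ such that (i) holds and

$$\pi_m\bar w_n+\pi_n\bar w_m\le\rho_KW_{n,m}\quad\text{for all honest pairs.} \tag{12}$$

*Case $t\ge\sqrt K$.* Let $s_n:=(1-\kappa_n^2)^{1/2}$, so that $\sum_ns_n^2=Q:=N-2K$. Choose

$$\pi_n:=s_n^2/Q,\qquad W_{n,m}:=\lambda+\gamma s_ns_m/\sqrt Q .$$

After the replacement in (i), the sum in (3) for honest row $n$ is at most $\gamma^2\kappa_n^2+\gamma^2s_n^2=\gamma^2$. Faulty rows are unchanged, so (i) holds. As all $s_n$ and $\kappa_n$ lie in $[0,1]$,

$$s_n^2+s_m^2\le1+s_n^2s_m^2\le1+s_ns_m,$$

$$s_m^2\kappa_n+s_n^2\kappa_m=(\kappa_n+\kappa_m)(1-\kappa_n\kappa_m)\le(1+\kappa_n\kappa_m)(1-\kappa_n\kappa_m)\le1.$$

The left side of (12) is consequently at most

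$$\frac{\lambda K(1+s_ns_m)+\gamma\sqrt K}{Q}=\frac{K+t\sqrt K}{Q}\,\lambda+\frac{K}{t\sqrt Q}\cdot\frac{\gamma s_ns_m}{\sqrt Q}\le\rho_KW_{n,m}.$$

*Case $t<\sqrt K$.* Choose $W_{n,m}:=\lambda$, for which (i) is immediate. Let $\pi_n:=(\lambda K-\gamma\sqrt K\kappa_n)/Z$, where $Z$ normalizes the positive numerators. By (11), $\sum_n\kappa_n\le\sqrt{K(N-K)}$, so $Z\ge\lambda K(N-K-t\sqrt{N-K})$. The left side of (12) equals

$$2(\lambda^2K^2-\gamma^2K\kappa_n\kappa_m)/Z\le2\lambda^2K^2/Z\le\rho_K\lambda .\qquad∎$$

## APPENDIX D
## PROOFS OF PROPOSITIONS 3 AND 5

Pair indices are suppressed in sums, and $\sum'$ runs over the pairs that contain a faulty object.

*Proposition 3.* Let $\hat R:=\Delta-D(\hat X)$ and $v_n:=\hat x_n-x_n^*$ for $n\in\mathcal H$. For $z$ in the convex hull of the $v_n$, form a competitor by moving each honest object to $x_n^*+z$ and leaving the faulty ones in place. Its honest residuals are the $\epsilon_{n,m}$. The residual between an honest $n$ and a faulty object changes by at most $\|v_n-z\|$. Optimality of $\hat X$ and (4) give

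$$\Omega(\hat R)\le c_0+(\lambda+\gamma)\sum_{\mathcal H}|\epsilon|+\min_z\max_{\Lambda\in\mathcal U,\,\Lambda\ge0}\Big[{\sum}'\Lambda|\hat R|+\sum_{n\in\mathcal H}\sum_{m\in\mathcal F}\Lambda_{n,m}\|v_n-z\|\Big],$$

where $\Lambda\ge0$ is meant entry-wise. The bracket is continuous, convex in $z$, and linear in $\Lambda$, and both domains are compact and convex. By the minimax theorem [17], the minimum and maximum may be exchanged.

Fix a maximizing $\Lambda$ for the exchanged problem, and take $W$ from Lemma 2. By (ii), the last term is at most $\sum'\Lambda|\hat R|+\rho_K\sum_{\mathcal H}W\|v_n-v_m\|$. By (i),

$$\Omega(\hat R)\ge{\sum}'\Lambda|\hat R|+\sum_{\mathcal H}W|\hat R|.$$

The terms involving faulty objects cancel. On honest pairs put $E:=|\hat d-d^*|$ and $S:=\hat d+d^*$. Since $|\hat R|\ge E-|\epsilon|$ and $\|v_n-v_m\|\le S$,

$$\sum_{\mathcal H}WE\le\rho_K\sum_{\mathcal H}WS+q,\qquad q:=c_0+2(\lambda+\gamma)\sum_{\mathcal H}|\epsilon|.$$

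Using $S\ge E$ and $\lambda\le W\le\lambda+\gamma$, one obtains

$$(1-\rho_K)\lambda\sum_{\mathcal H}S\le\sum_{\mathcal H}W(S-E)+q\le(\lambda+\gamma)\sum_{\mathcal H}(S-E)+q.$$

Dividing by $\lambda+\gamma$ and rearranging gives (7). ∎

*Proposition 5.* Take $\Lambda$ as in (8), and $W$ from Lemma 2. Let $z$ be an honest point of $X$ that attains the minimum in (ii) for $v_n=x_n$. Multiply the $n$th balance equation in (8) by $(x_n-z)^T$ and sum over $n\in\mathcal H$. This gives

$$-\sum_{\mathcal H}\Lambda d\le\sum_{n\in\mathcal H}w_n\|x_n-z\|\le\rho_K\sum_{\mathcal H}Wd .$$

Let $\Lambda'\in\mathcal U$ be $\Lambda$ with its honest block replaced by $-W$. Since $\Lambda$ is a projection, $\langle\Lambda'-\Lambda,\Delta-D(X)-\Lambda\rangle\le0$. The two inequalities combine into

$$(1-\rho_K)\sum_{\mathcal H}Wd\le\sum_{\mathcal H}(W+\Lambda)d\le\sum_{\mathcal H}(W+\Lambda)(\delta-\Lambda)\le2(\lambda+\gamma)\sum_{\mathcal H}(\delta+\lambda+\gamma).$$

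The claim follows from $W\ge\lambda$. ∎

## APPENDIX E
## PROOF OF PROPOSITION 6

Let $J_0\in\mathbb S_h^N$ have all off-diagonal entries equal to one. Convexity and sign invariance make $\psi$ nondecreasing in each $|R_{n,m}|$. Together with averaging over relabelings, this gives

$$\psi\Big(N_0^{-1}\sum_{n<m}|R_{n,m}|\cdot J_0\Big)\le\psi(R)\le\psi\Big(\max_{n<m}|R_{n,m}|\cdot J_0\Big).$$

Moreover, $r\mapsto\psi(rJ_0)$ is strictly increasing for $r\ge0$. It thus suffices to find a configuration whose largest absolute residual is below the mean absolute residual of every exact embedding.

Choose $s>0$ with $K(N-K)a>N_0(1+s/2)b$. Stretch the honest points to $x_n^*+s\,ee^Tx_n^*$. Place all faulty objects at $Le$, and let them report their distances in this configuration. Its only nonzero residuals are on honest pairs, where squared distances increase by $(2s+s^2)[e^T(x_n^*-x_m^*)]^2$. These residuals are at most $s(1+s/2)b$ in absolute value.

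Now keep the honest objects at $x_n^*$ and put a faulty object at $y$. Its reports are $L-(1+s)e^Tx_n^*+O(1/L)$. If $\|y\|\le L/2$, its absolute residuals are at least $L/2-O(1)$. Otherwise, with $u=y/\|y\|$, its residuals equal

$$L-\|y\|+(u-(1+s)e)^Tx_n^*+O(1/L),$$

uniformly in $y$. Since $\|u-(1+s)e\|\ge s$, their absolute values sum to at least $s(N-K)a-O(1/L)$. The mean over all pairs is therefore at least $sK(N-K)a/N_0-O(1/L)$. This exceeds $s(1+s/2)b$ for large $L$. ∎

## APPENDIX F
## PROOF OF PROPOSITION 7

The proof uses a standard stability property of trilateration; see [18] for quantitative versions.

**Lemma 3.** *There are $\theta_0>0$ and $M\ge1$, depending only on $p$ and $\omega$, with the following property. Let the points of $Y$ indexed by $\beta$, together with a point $y$, have diameter at most $3$, and let $\sigma_{\min}(A)\ge\omega/2$. Form $G$ and $g$ as in (9), with $y$ in the role of object $n$, from numbers within $\theta\le\theta_0$ of the actual distances. Then $G\succ0$ and $\|G^{-1/2}g-T_\beta^Y(y)\|\le M\theta$.*

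*Proof:* For $\theta\le1$, the entries of $G$ and $g$ are within $11\theta$ of those of $A^TA$ and $A^T(y-y_{n_0})$. With $\theta_0=\min\{1,\omega^2/(88p)\}$, it follows that $G\succeq(\omega^2/8)I$. The map $(G,g)\mapsto G^{-1/2}g$ is smooth, hence Lipschitz, on a compact convex set containing all such pairs. ∎

Set

$$\tau_1:=(2M+1)\eta,\qquad\zeta:=M(\tau_1+\eta),\qquad\tau_2:=\eta+\zeta+M(\eta+2\zeta).$$

Choose $\eta_0$ so small that $\tau_2+\eta+\zeta\le\theta_0$ and $2\zeta\sqrt p\le\omega/2$ for $\eta\le\eta_0$.

*Step 2 finds a pair.* Use an $\omega$-frame in Step 1. By Lemma 3, all honest points are placed within $M\eta$ of a rigid copy of the truth. No honest pair is then in conflict, so the indicator of $\mathcal F$ is feasible for (10).

*All honest anchors are accurate.* Let $(Y,\xi)$ be any pair kept in Step 2. Let $\mathcal Z:=\{n:\xi_n=0\}$, and let $k\le K$ be the number of entries of $\xi$ equal to one. Half-integrality gives $k+(N-|\mathcal Z|-k)/2\le K$, so $|\mathcal Z|\ge N-2K$. Hence

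$$|\mathcal Z\cap\mathcal H|\ge N-3K,\qquad|\mathcal A\cap\mathcal H|\ge N-2K. \tag{13}$$

In particular, $\mathcal Z$ contains an $\omega$-frame $\beta$. No member of $\mathcal Z$ is in conflict with an anchor, because their two entries of $\xi$ sum to less than one. Thus the distances in $Y$ between $\beta$ and the honest anchors, including those within $\beta$, are within $\tau_1+\eta$ of the true ones.

Apply Lemma 3 to the true points, with the distances of $Y$ as data. It gives $\|T_\beta^Y(y_m)-T_\beta^{X^*}(x_m^*)\|\le\zeta$ for every honest anchor $m$. After moving the truth rigidly, one may therefore assume that

$$\|y_m-x_m^*\|\le\zeta,\qquad m\in\mathcal A\cap\mathcal H. \tag{14}$$

It follows that every $\omega$-frame in $\mathcal A$ has smallest singular value at least $\omega-2\zeta\sqrt p\ge\omega/2$ in $Y$.

*Some proposal is well supported.* Fix any honest $n$, anchor or not. By (14),

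$$\big|\delta_{n,m}-\|x_n^*-y_m\|\big|\le\eta+\zeta,\qquad m\in\mathcal A\cap\mathcal H. \tag{15}$$

Apply Lemma 3 to $Y$, the frame $\beta$, and $y=x_n^*$, with data from $\Delta$ and $\theta=\eta+2\zeta$. The resulting proposal lies within $M(\eta+2\zeta)$ of $x_n^*$. By (15), every honest anchor votes for it. By (13), it has at least $N-2K$ votes.

*The winner is accurate.* The winner $\hat x_n$ thus has at least $N-3K$ honest votes, and these voters include an $\omega$-frame $\beta'$. By (15), the distances from $\hat x_n$ and from $x_n^*$ to each $y_m$, $m\in\beta'$, differ by at most $\tau_2+\eta+\zeta$. Apply Lemma 3 to $Y$, $\beta'$, and $y=x_n^*$, using as data the distances among $\hat x_n$ and these $y_m$. Then $G^{-1/2}g=T^Y_{\beta'}(\hat x_n)$, so

$$\|\hat x_n-x_n^*\|\le M(\tau_2+\eta+\zeta)=:c_3\eta .$$

Finally, suppose that $\eta=0$, that $N-3K\ge p+1$, and that the honest points are in general position. After rescaling, the hypotheses hold for some $\omega>0$. Both tolerances vanish, so the algorithm needs neither $\omega$ nor the scale, and it is exact. ∎
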